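\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\te}{\mathrm{te}}
\newcommand{\Pin}{\Pi_{\mathrm{in}}}
\newcommand{\Pout}{\Pi_{\mathrm{out}}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Order of the Excess Risk of\\ Overparameterized MAML Trained with SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
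\begin{document}
\maketitle

\begin{abstract}
Huang, Liang and Huang bounded the excess risk of Model-Agnostic Meta-Learning (MAML) trained by averaged SGD in overparameterized mixed linear regression. Their upper and lower bounds differ by a factor of the number of validation samples per task, and we show that both can be wrong by a power of the number of tasks. We give an explicit formula that bounds the risk from above and below, with constants depending only on two moment parameters of the inputs. It needs fewer moment assumptions and allows larger step sizes. For Gaussian inputs it holds whenever each task has at least two training samples. For general inputs it holds above an explicit sample threshold, below which the covariance need not determine the order of the risk. The formula shows that task diversity is averaged out by the validation sample size and by the \emph{square} of the training sample size, which gives a new phase transition. We also prove matching bounds for multi-step MAML with balanced splits, without a commutativity assumption.
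\end{abstract}

\section{Introduction}
MAML~\cite{finn} learns an initialization from which a few gradient steps solve a new task. Each training task supplies $n_1$ samples for adaptation and $n_2$ samples for validation, and the initialization is updated by stochastic gradient descent (SGD) over $T$ tasks.

To our knowledge, the sharpest analysis of this procedure in high dimension is that of Huang, Liang and Huang~\cite{hlh}, for mixed linear regression. Their variance bounds are the product of a spectral sum and one scalar noise level. With data covariance $\Sigma$ and task covariance $\Sigma_\theta$, task diversity contributes about $\tr(\Sigma\Sigma_\theta)$ to this level in the upper bound, and about $\tr(\Sigma\Sigma_\theta)/n_2$ in the lower bound. The two agree when $n_2$ is treated as a constant. Otherwise they leave open whether larger tasks remove the cost of task diversity entirely, partly, or not at all. This leads to our question:
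\begin{center}
\emph{What is the order of the excess risk of MAML, jointly in the number of tasks,\\ the samples per task, the learning rates and the two covariances?}
\end{center}

\subsection{Our Contributions}
\begin{itemize}
\item We prove upper and lower bounds given by the same explicit expression (Theorems~\ref{thm:up} and~\ref{thm:low}). The scalar noise level is replaced by a \textbf{noise transfer kernel}, which measures how task variation in one eigendirection perturbs the meta gradient in another. Eight moments replace sub-Gaussianity, and the higher-order moment assumption of~\cite{hlh} becomes a consequence. For balanced splits and moderate adaptation rates, the step size may reach a constant fraction of the stability threshold.
\item We obtain exact rates for the log-decay and polynomial spectra of~\cite{hlh} (Proposition~\ref{prop:rates}). In their non-vanishing phase, the risk vanishes if and only if $\min\{n_2,n_1^2\}$ outgrows an explicit power of $\log T$.
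\item We show that the adaptation rate can change the order of the risk. We also exhibit two input distributions with the same covariance whose risks differ by an arbitrarily large factor below our sample threshold (Proposition~\ref{prop:sep}).
\item We give matching bounds for $K$ inner steps, with constants independent of $K$ (Theorem~\ref{thm:multi}).
\end{itemize}

\noindent\textbf{Notations.} We write $\|u\|_A^2=u^\top Au$, $\ip AB=\tr(A^\top B)$ and $x^+=\max\{x,0\}$. The Euclidean norm is $|\cdot|$, and $\|Y\|_{L^p}=(\E|Y|^p)^{1/p}$. Unless stated otherwise, constants in $\lesssim,\gtrsim,\asymp$ depend only on the parameters $\kappa,b$ of Assumption~\ref{as:mom}. Between matrices, these symbols refer to the positive semidefinite (PSD) order.

\section{Related Work}
\paragraph{Statistical theory for MAML.}
Stability arguments bound the generalization error for general losses~\cite{fallah,wang}, but do not resolve the spectrum. For isotropic Gaussian inputs and tasks, Bernacchia~\cite{bern} and Cioba et al.~\cite{cioba} expand the risk of the exact minimizer asymptotically, including its dependence on the sample sizes. Our bounds are non-asymptotic, concern SGD, and allow arbitrary covariances.

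\paragraph{Overparameterized meta-learning.}
Minimum-norm interpolators of the meta objective are studied in~\cite{chen,ju}. The closest work to ours is~\cite{hlh}. We take from it the model, the least squares reformulation, the effective meta weights and the example spectra.

\paragraph{SGD for linear models.}
We use the martingale representation of averaged iterates~\cite{pj}, expansions around the mean dynamics~\cite{bm}, and the operator calculus and step size condition of~\cite{db,jain}. For a single task, matching spectral bounds are due to Zou et al.~\cite{zou}, and a mini-batch version to Zhang et al.~\cite{zhang}. Zhao, Li and Gu~\cite{zhao} recently sharpened the tail-averaged bounds, using an exact risk identity and a scalar ratio that controls repeated noise feedback. These matching bounds rely on a gradient noise covariance comparable to a multiple of the Hessian. For MAML this property fails. Our main work is to identify the noise, using Hoeffding's decomposition~\cite{hoef}, and to control its feedback direction by direction.

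\section{Preliminary}
\subsection{Meta Learning Formulation}
A task is a vector $\theta\in\mathbb R^d$, and its samples satisfy $y=\ip\theta x+z$. It has a training set $(X,\mathbf y)$ of size $n_1$ and a validation set $(X_o,\mathbf y_o)$ of size $n_2$. The inner loop $\mathcal A(\omega)$ takes $K$ gradient steps with rate $\beta$ on $|X\omega-\mathbf y|^2/(2n_1)$, starting at $\omega$. We take $K=1$ except in Section~\ref{sec:multi}. The task loss is $\ell(\omega)=|X_o\mathcal A(\omega)-\mathbf y_o|^2/(2n_2)$. Using a fresh task at each iteration, the outer loop computes
\[
\omega^{(t)}=\omega^{(t-1)}-\alpha\nabla\ell_t(\omega^{(t-1)}),\qquad \overline\omega_T=\frac1T\sum_{t=0}^{T-1}\omega^{(t)},
\]
from a deterministic $\omega^{(0)}$. At test time, adaptation uses $m$ samples and rate $\beta^\te$. The \emph{meta excess risk} $R$ is the expected test loss of $\overline\omega_T$ minus that of the best initialization.

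\subsection{Task and Data Distributions}
Tasks, inputs and label noise are independent. The task has mean $\theta^*$ and an arbitrary covariance $\Sigma_\theta$. The noise has mean zero and variance $\sigma^2$. The input has mean zero and covariance $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. Put $\tau_k=\tr(\Sigma^k)$ and $W=xx^\top-\Sigma$.

\begin{assumption}[Moments]\label{as:mom}
There are $\kappa,b>0$ such that, for all $u,v$,
\[
\|\ip ux\|_{L^8}\le\kappa\|u\|_\Sigma,\qquad \Var(\ip ux\ip vx)\ge b\|u\|_\Sigma^2\|v\|_\Sigma^2 .
\]
\end{assumption}
\begin{assumption}[Commutativity]\label{as:comm}
$\E[xx^\top\Sigma xx^\top]$ commutes with $\Sigma$.
\end{assumption}
Both follow from the assumptions of~\cite{hlh}, and both hold for Gaussian inputs with $\kappa=2$, $b=1$. Under Assumption~\ref{as:comm} we work in a common orthonormal eigenbasis $e_1,\dots,e_d$ of the two matrices. Assumption~\ref{as:mom} gives
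\begin{equation}\label{eq:W}
\E(u^\top Wv)^2\asymp\|u\|_\Sigma^2\|v\|_\Sigma^2,\qquad \E[WAW]\asymp\tr(\Sigma A)\Sigma\quad(A\succeq0).
\end{equation}

\subsection{Connection to a Meta Least Square Problem}
Let $\hS=X^\top X/n_1$ and $\hS_o=X_o^\top X_o/n_2$, and let $\mathbf z,\mathbf z_o$ be the label noise vectors. Unrolling the inner loop gives $\mathcal A(\omega)-\theta=P(\omega-\theta)+\varepsilon$, where
\[
P=(I-\beta\hS)^K,\qquad \varepsilon=\frac\beta{n_1}\sum_{k=0}^{K-1}(I-\beta\hS)^kX^\top\mathbf z .
\]
Put $\Psi=\E[\varepsilon\varepsilon^\top\mid X]$, $G=P\hS_oP$, $Q=P\Sigma P$ and $H=\E G=\E Q$. Let $H^\te$ be the test-time version of $H$. With $W$ independent of $X$, define
\begin{align*}
\cV(A)&=\E[(Q-H)A(Q-H)],& \cU(A)&=\tfrac1{n_2}\E[PWPAPWP],\\
\Pin&=\E[P\Sigma\Psi\Sigma P],& \Pout&=\tfrac1{n_2}\big(\sigma^2H+\E[PW\Psi WP]\big),
\end{align*}
and $\cK=\cV+\cU$. These three maps are self-adjoint and preserve the PSD order.

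\begin{proposition}\label{prop:ls}
Let $\rho_t=\omega^{(t)}-\theta^*$ and $M_t=\E\rho_t\rho_t^\top$. Then $R=\frac12\E\|\overline\omega_T-\theta^*\|^2_{H^\te}$ and $\cK(A)=\E[GAG]-HAH$. Moreover $\rho_t=(I-\alpha H)\rho_{t-1}+\alpha\zeta_t$, where the $\zeta_t$ are martingale differences with
\[
\E\zeta_t\zeta_t^\top=H\Sigma_\theta H+\Pin+\Pout+\cK(\Sigma_\theta+M_{t-1}).
\]
\end{proposition}

Let $L$ be the least number with $\E G^2\preceq LH$. Our step size condition is $0<\alpha\le1/L$. It implies
\begin{equation}\label{eq:step}
\alpha H\preceq I,\qquad \alpha\cK(I)\preceq H-\alpha H^2 .
\end{equation}

\section{Main Results}
\subsection{Performance Bounds}
For $K=1$ we have $H=\Sigma(I-\beta\Sigma)^2+\frac{\beta^2}{n_1}\E[W\Sigma W]$. Thus $H$ and $H^\te$ are diagonal, with positive entries $h_i$ and $h_i^\te$. Let $\nu_i=(\Sigma_\theta)_{ii}$ and $\omega_i=\ip{\rho_0}{e_i}$. The effective meta weights of~\cite{hlh} and the bias are
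\[
\Xi_i=\frac{h_i^\te}{Th_i}\min\{1,\alpha Th_i\}^2,\qquad
\mathrm{Bias}=\sum_{i=1}^dh_i^\te\omega_i^2\min\Big\{1,\frac1{\alpha Th_i}\Big\}^2 .
\]
We need three scalars,
\[
\gamma=\frac{\beta\tau_2}{n_1},\qquad \chi=\frac{\beta^2\tau_2}{n_1},\qquad q=\frac{\beta^4\tau_4}{n_1^2},
\]
and three quantities for each direction $1\le i\le d$:
\[
s_i=\lambda_i(1-\beta\lambda_i),\qquad w_i=\frac{h_i}{\lambda_i},\qquad
\eta_i=\lambda_i\Big(\nu_i+\omega_i^2\min\Big\{1,\frac1{\alpha Th_i}\Big\}\Big).
\]
Here $\eta_i$ is the strength of direction $i$ as a source of noise. Label noise acts as one more direction, indexed by $0$, with $\lambda_0=s_0=0$, $w_0=1+\chi$ and $\eta_0=\sigma^2$. By~\eqref{eq:W}, $w_i\asymp(1-\beta\lambda_i)^2+\chi$ for all $i\ge0$.

\begin{definition}[Noise Transfer Kernel]
For $0\le i,j\le d$, let
\[
k_{ij}=\frac{w_iw_j}{n_2}+\frac{\beta^2}{n_1}(s_i+s_j-\gamma)^2+q .
\]
Its envelopes are $k^-_{ij}=w_iw_j/n_2$ and $k^+_{ij}=k^-_{ij}+p_i+p_j$, where $p_i=(\beta^2s_i^2+\chi^2)/n_1+q$. They satisfy $k^-\le k\lesssim k^+$. For each of these kernels, put
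\[
\Phi[k]=\mathrm{Bias}+\sum_{i=1}^d\Xi_i\Big(h_i\nu_i+\frac1{w_i}\sum_{j=0}^dk_{ij}\eta_j\Big).
\]
\end{definition}

Our bounds match under either of the following conditions, where $C_0=C_0(\kappa,b)$ is a large constant.
\begin{itemize}
\item[(A)] $n_1\ge\min\{n_2,\tau_2^2/\tau_4\}$ and $n_1(1-\beta^+\lambda_1)^2\ge C_0\beta^2\lambda_1^2$.
\item[(B)] The coordinates $\ip x{e_i}$ are independent, and $\alpha(1+\chi)\tau_1\le1$.
\end{itemize}
For $|\beta|\lambda_1<1$, condition (A) holds for every $n_2$ once $n_1$ exceeds a threshold determined by $\beta$, $\Sigma$ and $C_0$. Condition (B) covers Gaussian inputs with no such threshold.

\begin{theorem}[Upper Bound]\label{thm:up}
Suppose Assumptions~\ref{as:mom} and~\ref{as:comm} hold, $|\beta|\lambda_1\le1$, $n_1,T\ge2$ and $\alpha\le1/L$. Let $n_2,m\ge1$ and $\beta^\te\in\mathbb R$ be arbitrary. Under (A) or (B),
\[
R\lesssim\Phi[k].
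\]
Without these conditions, $R\lesssim\Phi[k^+]$ whenever $\alpha(1+\chi)\tau_1\le1$.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:low}
In the setting of Theorem~\ref{thm:up}, under (A) or (B),
\[
R\gtrsim\Phi[k].
\]
Without these conditions, $R\gtrsim\Phi[k^-]$.
\end{theorem}

\begin{remark}[Reading the formula]
If (A) holds, $|\beta|\lambda_1\le\frac12$ and $\chi\le1$, the theorems reduce to
\begin{equation}\label{eq:simple}
R\asymp\mathrm{Bias}+\sum_{i=1}^d\Xi_i\bigg[\lambda_i\nu_i+\sum_{j=0}^d\Big(\frac1{n_2}+\frac{\beta^2(\lambda_i^2+\lambda_j^2)}{n_1}+\frac{\beta^4\tau_4}{n_1^2}\Big)\eta_j\bigg].
\end{equation}
The term $\lambda_i\nu_i$ is the cost of seeing finitely many tasks, and it persists for arbitrarily large tasks. The $1/n_2$ term comes from the validation set. The last two terms are the linear and quadratic fluctuations of the inner update. Between two directions with small eigenvalues the linear one is negligible, so the training set contributes only at order $1/n_1^2$.
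\end{remark}

\begin{remark}[Comparison with~\cite{hlh}]
Every step size allowed in~\cite{hlh} satisfies both of our step size conditions, and even $\Phi[k^+]$ is at most a constant times the upper bound there (Appendix~\ref{app:disc}). Even $\Phi[k^-]$ contains the lower bound there and adds the term $\sum_i\Xi_ih_i\nu_i$.\footnote{The printed lower bound has a factor $(1-\alpha c(\beta,\Sigma)\tau_1)^{-1}$, has $\lambda_i$ in its last sum where we have $h_i$, and omits $\sigma^2$ from its $\beta^2$ term. We compare with the form produced by the proof there, which has none of these features.} The next section shows that both improvements can be polynomial in $T$.
\end{remark}

\subsection{The Effects of Task Diversity}
\begin{proposition}\label{prop:rates}
Fix $a>1$ and $r>0$. Suppose Assumptions~\ref{as:mom} and~\ref{as:comm} hold, $\nu_i=\log^r(i+1)$, $\sigma=1$, $|\rho_0|\le1$, $T\le d\le T^{O(1)}$ and $|\beta|,|\beta^\te|\le1/(2\lambda_1)$. Let $\alpha$ be a small enough constant, and let $n_1$ and $T$ exceed a large enough constant. The following hold with constants independent of $T,d,n_1,n_2,m,\beta,\beta^\te$.
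\begin{enumerate}
\item If $\lambda_i=i^{-1}\log^{-a}(i+1)$ and $r>a-1$, then
\[
R\asymp\Big(\frac1{n_2}+\frac{\beta^4}{n_1^2}\Big)\log^{r-2a+1}T+\frac{\beta^2}{n_1\log^aT}+\frac{\log^{r-a+1}T}T .
\]
\item If $\lambda_i=i^{-a}$, then
\[
R\asymp\frac1T+T^{1/a-1}\Big(\frac1{n_2}+\frac{\beta^2}{n_1}\Big).
\]
\end{enumerate}
\end{proposition}

In case 1 with $r\ge2a-1$, the risk does not vanish for constant $n_2$~\cite{hlh}, and the upper bound of~\cite{hlh} does not vanish for any sample sizes. For fixed $\beta\ne0$ we obtain the exact criterion
\[
R\to0\quad\Longleftrightarrow\quad \min\{n_2,n_1^2\}\big/\log^{r-2a+1}T\to\infty .
\]
Polylogarithmically many samples per task therefore suffice, and the training set needs only the square root of the required validation size.

In case 2, take $\rho_0=0$, $n_1\asymp T^{1/a}$ and $n_2\asymp T^{2/a}$. The risk has order $T^{-1}$. The upper and lower bounds of~\cite{hlh} have orders $T^{-1+1/a}$ and $T^{-1-1/a}$.

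\subsection{On the Role of Adaptation Learning Rate}
In the range of~\eqref{eq:simple}, at a fixed admissible step size, $\beta=0$ is optimal up to a constant. Any gain from a negative rate~\cite{bern} is thus at most a constant factor in that range. The size of $\beta$ matters more. In case 2 of Proposition~\ref{prop:rates} with $n_2\le T^{1/a}$, the risk at $\beta$ is of order $1+\beta^2n_2/n_1$ times the risk at $0$.

When $n_1$ is small, the square in $k_{ij}$ can vanish at a positive rate. This cancellation depends on more than $\Sigma$.

\begin{proposition}\label{prop:sep}
For integers $M\ge1$ and $n_1,T\ge2$, let $d=Mn_1$, $n_2=M^3n_1$ and $\beta=1/(M+1)$. Let $\Sigma=I$, $\Sigma_\theta=0$, $\rho_0=0$, $\sigma=1$, $\beta^\te=0$, and $\alpha=c/d$ for a small absolute constant $c$. Gaussian inputs give $R\asymp\Phi[k]$. Another input distribution, which satisfies both assumptions with $\kappa=3$ and $b=1$, gives a risk $\gtrsim M$ times larger.
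\end{proposition}
Here $\min\{n_2,\tau_2^2/\tau_4\}=Mn_1$. So the first inequality in (A) cannot be relaxed by an unbounded factor, even if $\Phi[k]$ is replaced by another formula in $\Sigma$.

\subsection{Several Inner Steps}\label{sec:multi}
For $K$ inner steps, let $B=K|\beta|$. Call $(K,\beta,n_1)$ \emph{moderate} if $B\lambda_1\le\frac12$ and $n_1\ge C_0(1+B\tau_1)$. In this section $h_i,\nu_i,\omega_i$ refer to an eigenbasis of $H$, which need not commute with $\Sigma$ or $H^\te$.

\begin{theorem}\label{thm:multi}
Suppose Assumption~\ref{as:mom} holds and $\Sigma^{-1/2}x$ is $\kappa$-sub-Gaussian. Suppose $(K,\beta,n_1)$ and its test-time version $(K^\te,\beta^\te,m)$ are moderate, $n_1\ge B^2\lambda_1\tau_1n_2$, $T\ge2$ and $\alpha\le1/L$. With $t_i=\min\{1,1/(\alpha Th_i)\}$,
\[
R\asymp\sum_ih_i\omega_i^2t_i^2+\frac1T\sum_i\min\{1,\alpha Th_i\}^2\bigg[h_i\nu_i+\frac{\sigma^2+\sum_jh_j(\nu_j+\omega_j^2t_j)}{n_2}\bigg].
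\]
\end{theorem}

\section{Conclusions}
We determined the order of the excess risk of one-step MAML trained with averaged SGD, jointly in all problem parameters, under (A) or (B). Outside these conditions we have the bounds $\Phi[k^\pm]$, and Proposition~\ref{prop:sep} shows that some gap is unavoidable there. We have not shown that the second inequality in (A) is necessary. For several inner steps, the case of a validation set much larger than the training set remains open.

\appendix
\section{Proof of Proposition~\ref{prop:ls}}
With the test-time $P$ and $\varepsilon$, the test loss of $\omega$ is $\frac12\E\|P(\omega-\theta)+\varepsilon\|_\Sigma^2+\frac12\sigma^2$. This equals $\frac12\|\omega-\theta^*\|_{H^\te}^2$ plus a constant, which gives the formula for $R$.

Given $X$, the matrix $G-Q=P(\hS_o-\Sigma)P$ is an average of $n_2$ independent centered copies of $PWP$. Hence $\E[(G-H)A(G-H)]=\cV(A)+\cU(A)$.

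The gradient is $\nabla\ell(\omega)=G(\omega-\theta^*)-g$, where
\[
g=G(\theta-\theta^*)-P\hS_o\varepsilon+PX_o^\top\mathbf z_o/n_2 .
\]
Given the inputs, these three terms are independent and centered. Their second moments are $H\Sigma_\theta H+\cK(\Sigma_\theta)$, $\Pin+\E[PW\Psi WP]/n_2$ and $\sigma^2H/n_2$. Finally, $\zeta_t=(H-G_t)\rho_{t-1}+g_t$ is centered given the past, and its two summands are uncorrelated. The first has second moment $\cK(M_{t-1})$. \qed

\section{Fourth Moment Bounds for Meta Data}\label{app:mom}
From now on $n=n_1$. In this section we work in the setting of Theorem~\ref{thm:up}. The definitions give
\begin{equation}\label{eq:facts}
\chi\lesssim w_i\lesssim w_0,\qquad s_i\ge0,\qquad s_i^2\le\lambda_i^2w_i,\qquad
q\le\frac{\beta^2\lambda_1^2}n\chi\le\chi^2,\qquad p_i\lesssim\chi w_i\lesssim w_iw_j .
\end{equation}
Note that $\chi^2=\beta^2\gamma^2$. Under (A) we also have
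\begin{equation}\label{eq:A}
\chi^2/n\le q+\chi^2/n_2,\qquad k^+_{ij}\lesssim k_{ij}.
\end{equation}
The first bound follows from $n\ge\min\{n_2,\tau_2^2/\tau_4\}$. The second follows from the first and $s_i^2+s_j^2\le2(s_i+s_j-\gamma)^2+2\gamma^2$.

Let $x_1,\dots,x_n$ be the training inputs and $W_k=x_kx_k^\top-\Sigma$, so that $P=I-\beta\Sigma-\frac\beta n\sum_kW_k$. For fixed vectors $u,v$, write $U_k=\Sigma^{1/2}W_ku$ and $V_k=\Sigma^{1/2}W_kv$.

\begin{lemma}[Validation noise]\label{lem:out}
For $A\succeq0$, $\cU(A)\asymp\tr(HA)H/n_2$. Also $\Pout\asymp\sigma^2w_0H/n_2$.
\end{lemma}
\begin{proof}
Write $r_u=\Sigma^{1/2}Pu=a_u+\tilde r_u$, where $a_u=\E r_u$ and $\tilde r_u=-\frac\beta n\sum_kU_k$. Then $\|r_u\|_{L^2}=\|u\|_H$. By~\eqref{eq:W}, $n_2u^\top\cU(vv^\top)u\asymp\E|r_u|^2|r_v|^2$. By linearity in $A$, the first claim reduces to
\begin{equation}\label{eq:prod}
\E|r_u|^2|r_v|^2\asymp\|u\|_H^2\|v\|_H^2 .
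\end{equation}
Minkowski's inequality gives $\|x^\top\Sigma x\|_{L^4}\le\kappa^2\tau_2$, so $\|U_1\|_{L^4}\lesssim\sqrt{\tau_2}\|u\|_\Sigma$ by H\"older's inequality. Also $\E|U_1|^2\asymp\tau_2\|u\|_\Sigma^2$ by~\eqref{eq:W}, and
\[
\E\Big|\sum_kU_k\Big|^4\le n\E|U_1|^4+3n^2(\E|U_1|^2)^2 .
\]
Hence $\|\tilde r_u\|_{L^4}\le c\|\tilde r_u\|_{L^2}$ and $\|r_u\|_{L^4}\le2c\|u\|_H$ for some $c=c(\kappa,b)\ge1$. This proves the upper bound in~\eqref{eq:prod}.

For the lower bound, suppose first that $|a_u|\ge4c^2\|\tilde r_u\|_{L^2}$. Then
\[
\big\||r_u||r_v|\big\|_{L^2}\ge|a_u|\|v\|_H-\|\tilde r_u\|_{L^4}\|r_v\|_{L^4}\ge\tfrac12|a_u|\|v\|_H\gtrsim\|u\|_H\|v\|_H .
\]
The same argument applies with $u$ and $v$ exchanged. In the remaining case, $\|\tilde r_u\|_{L^2}\gtrsim\|u\|_H$ and $\|\tilde r_v\|_{L^2}\gtrsim\|v\|_H$. The tensor $r_u\otimes r_v$ is a sum of functions of single samples and of the terms $\frac{\beta^2}{n^2}(U_k\otimes V_l+U_l\otimes V_k)$, $k<l$. These terms are orthogonal in $L^2$ to each other and to all functions of a single sample. Therefore
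\[
\E|r_u|^2|r_v|^2\ge\frac{\beta^4(n-1)}{n^3}\Big(\E|U_1|^2\,\E|V_1|^2+|\E U_1\otimes V_1|^2\Big)\ge\tfrac12\E|\tilde r_u|^2\,\E|\tilde r_v|^2,
\]
which proves~\eqref{eq:prod}.

Since $\Psi=\sigma^2\beta^2\hS/n$, \eqref{eq:W} and exchangeability give
\[
u^\top\E[PW\Psi WP]u\asymp\frac{\sigma^2\beta^2}n\E\big[\|x_1\|_\Sigma^2|r_u|^2\big].
\]
By Cauchy--Schwarz this is $\lesssim\sigma^2\chi\|u\|_H^2$. A lower bound is needed only for $\chi\ge1$. In that case
\[
\E[|r_u|^2\mid x_1]\ge\frac{\beta^2(n-1)}{n^2}\E|U_1|^2\gtrsim\chi\|u\|_\Sigma^2\gtrsim\|u\|_H^2,
\]
so the same expression is $\gtrsim\sigma^2\chi\|u\|_H^2$.
\end{proof}

For $0\le j\le d$, let $\Lambda_j$ be the diagonal matrix with entries $\lambda_l(p_l+p_j)$, $1\le l\le d$.

\begin{lemma}[The kernel]\label{lem:ker}
Let $A\succeq0$.
\begin{enumerate}
\item[(i)] $\cV(A)\lesssim\sum_{j\ge1}\lambda_jA_{jj}\Lambda_j$ and $\Pin\lesssim\sigma^2\Lambda_0$.
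\item[(ii)] Under (A) or (B), $\cK(A)_{ii}\asymp\lambda_i\sum_{j\ge1}k_{ij}\lambda_jA_{jj}$ and $(\Pin+\Pout)_{ii}\asymp\sigma^2\lambda_ik_{i0}$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to take $A=vv^\top$, for which $u^\top\cV(A)u=\Var(u^\top Qv)$. Put
\[
S=\Sigma(I-\beta\Sigma),\qquad \xi=x^\top\Sigma x-\tau_2,\qquad \vartheta=\|\xi\|_{L^4}+\lambda_1^2,\qquad \delta=\beta^4\vartheta^2/n^3 .
\]
We always have $\vartheta\lesssim\tau_2$. Under (B), $\xi=\sum_l\lambda_l(\ip x{e_l}^2-\lambda_l)$ has independent centered summands, so $\E\xi^4\lesssim\tau_4^2$ and $\vartheta^2\lesssim\tau_4$. Together with~\eqref{eq:A}, this gives
\begin{equation}\label{eq:delta}
\delta\lesssim\chi^2/n\ \text{ always},\qquad \delta\lesssim q+\chi^2/n_2\ \text{ under (A) or (B)}.
\end{equation}

\emph{Step 1: decomposition of $Q$.} Up to a deterministic matrix, $W\Sigma W$ equals $\tau_2W+\xi xx^\top-W\Sigma^2-\Sigma^2W$. Expanding $P\Sigma P$ therefore gives
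\[
u^\top Qv=\text{const}-\frac\beta n\sum_kf(x_k)+\frac{\beta^2}{n^2}\sum_{k<l}\big(\ip{U_k}{V_l}+\ip{U_l}{V_k}\big),
\]
where
\[
f(x)=u^\top(WS+SW-\gamma W)v-\tfrac\beta nf_0(x),\qquad f_0(x)=\xi\ip ux\ip vx-u^\top(W\Sigma^2+\Sigma^2W)v .
\]
H\"older's inequality gives $\|f_0\|_{L^2}\lesssim\vartheta\|u\|_\Sigma\|v\|_\Sigma$. All the summands are uncorrelated, so with $J=\E U_1V_1^\top$,
\begin{equation}\label{eq:hoef}
\Var(u^\top Qv)=\frac{\beta^2}n\Var f+\frac{\beta^4(n-1)}{n^3}\Big(\E\ip{U_1}{V_2}^2+\tr J^2\Big).
\end{equation}
Both terms on the right are nonnegative. By~\eqref{eq:W}, $\E U_1U_1^\top\asymp\|u\|_\Sigma^2\Sigma^2$, and likewise for $V_1$. Hence $\E\ip{U_1}{V_2}^2\asymp\tau_4\|u\|_\Sigma^2\|v\|_\Sigma^2$. Also $\tr J^2=\E\ip{U_1}{V_2}\ip{U_2}{V_1}\le\E\ip{U_1}{V_2}^2$. It follows that
\[
\Var(u^\top Qv)\lesssim\frac{\beta^2}n\big(\|Su\|_\Sigma^2\|v\|_\Sigma^2+\|u\|_\Sigma^2\|Sv\|_\Sigma^2\big)+\Big(\frac{\chi^2}n+q\Big)\|u\|_\Sigma^2\|v\|_\Sigma^2 ,
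\]
which is (i) for $\cV$.

\emph{Step 2: two-sided bounds.} Assume (A) or (B). Take $u=e_i$, normalize $\|v\|_\Sigma=1$, and put
\[
F=\frac{\Var(e_i^\top Qv)}{\lambda_i},\qquad F_1=\frac{\beta^2}n\sum_{j\ge1}\lambda_j(s_i+s_j-\gamma)^2v_j^2 .
\]
The main part of $f$ is now $e_i^\top W(S+(s_i-\gamma)I)v$, to which~\eqref{eq:W} applies in both directions. So~\eqref{eq:hoef} yields
\begin{equation}\label{eq:three}
F\lesssim F_1+\delta+q,\qquad F_1\lesssim F+\delta,\qquad q\lesssim F+\frac{\beta^4(-\tr J^2)^+}{n^2\lambda_i}.
\end{equation}
We claim that $q\lesssim F+\chi^2/n_2$.

Under (B), $\E[W_{li}W_{l'j}]=0$ unless $\{l,i\}=\{l',j\}$. Thus $J_{ll'}=0$ unless $l'\in\{l,i\}$. It follows that $\tr J^2=\sum_lJ_{ll}^2\ge0$, which proves the claim.

Under (A), note that $J$ is a symmetric matrix minus $\Sigma^{3/2}e_iv^\top\Sigma^{3/2}$. Its antisymmetric part therefore has squared Frobenius norm at most $\lambda_i^3\lambda_1^2$, and so $\tr J^2\ge-\lambda_i^3\lambda_1^2$. Since $s_i\ge\lambda_i(1-\beta^+\lambda_1)$, the last term in~\eqref{eq:three} is at most
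\[
\frac{\beta^4\lambda_i^2\lambda_1^2}{n^2}\le\frac{\beta^2s_i^2}{C_0n}\le\frac{2F_1+2\chi^2/n}{C_0}\lesssim\frac{F+q+\chi^2/n_2}{C_0}.
\]
The last step uses~\eqref{eq:A}, \eqref{eq:delta} and~\eqref{eq:three}, and its constant does not depend on $C_0$. For large $C_0$ we absorb the multiple of $q$, which proves the claim.

The claim, \eqref{eq:delta} and~\eqref{eq:three} give $F+\chi^2/n_2\asymp F_1+q+\chi^2/n_2$. By Lemma~\ref{lem:out},
\[
\cU(vv^\top)_{ii}/\lambda_i\asymp\sum_{j\ge1}k^-_{ij}\lambda_jv_j^2\gtrsim\chi^2/n_2 .
\]
Adding the two estimates proves (ii) for $\cK$.

\emph{Step 3: label noise.} We have $u^\top\Pin u=\frac{\sigma^2\beta^2}n\E\ip{x_1}{\Sigma Pu}^2$. Separating $W_1$ from the other summands of $P$ gives
\begin{equation}\label{eq:pin}
u^\top\Pin u=\frac{\sigma^2\beta^2}n\E\Big(\ip x{(S-\gamma I)u}-\frac\beta nf_1(x)\Big)^2+\frac{\sigma^2\beta^4(n-1)}{n^3}u^\top\E[W\Sigma^3W]u,
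\end{equation}
where $f_1(x)=\xi\ip xu-\ip x{\Sigma^2u}$ satisfies $\|f_1\|_{L^2}\lesssim\vartheta\|u\|_\Sigma$. The second term has order $\sigma^2q\|u\|_\Sigma^2$. The first term and $\frac{\sigma^2\beta^2}n\|(S-\gamma I)u\|_\Sigma^2$ are each at most twice the other plus $O(\sigma^2\delta\|u\|_\Sigma^2)$. The two remaining claims follow from~\eqref{eq:delta} and $(\Pout)_{ii}\asymp\sigma^2\lambda_ik^-_{i0}\gtrsim\sigma^2\lambda_i\chi^2/n_2$.
\end{proof}

\section{Analysis for Upper Bound (Theorem~\ref{thm:up})}
\subsection{Bias-Variance Decomposition}
This subsection applies to any $K$. We work in an eigenbasis of $H\succ0$ and assume only that $H^\te\asymp\operatorname{diag}(h_i^\te)$, $T\ge2$ and $\alpha\le1/L$. Define
\[
D_k=\frac1k\sum_{t=0}^{k-1}(I-\alpha H)^t\rho_0\rho_0^\top(I-\alpha H)^t,\qquad Z=\Sigma_\theta+\frac1T\sum_{t=0}^{T-1}M_t,
\]
\[
N=\Pin+\Pout+\cK(Z),\qquad \underline N=\Pin+\Pout+\cK(\Sigma_\theta+D_{\lfloor T/2\rfloor}).
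\]
For $y\in(0,1]$ we have $\sum_{t<k}(1-y)^t\asymp\min\{k,1/y\}$. In particular,
\begin{equation}\label{eq:D}
(D_k)_{jj}\asymp\omega_j^2\min\{1,1/(\alpha kh_j)\}.
\end{equation}

\begin{lemma}\label{lem:bv}
We have
\[
\mathrm{Bias}+\sum_i\Xi_i\Big(h_i\nu_i+\frac{\underline N_{ii}}{h_i}\Big)\lesssim R\lesssim\mathrm{Bias}+\sum_i\Xi_i\Big(h_i\nu_i+\frac{N_{ii}}{h_i}\Big).
\]
\end{lemma}
\begin{proof}
Let $\phi_k(h)=\alpha\sum_{t<k}(1-\alpha h)^t\asymp\min\{\alpha k,1/h\}$. Proposition~\ref{prop:ls} gives
\[
\overline\omega_T-\theta^*=\frac{\phi_T(H)\rho_0}{\alpha T}+\frac1T\sum_{t=1}^{T-1}\phi_{T-t}(H)\zeta_t .
\]
The summands are orthogonal in $L^2$, so
\[
R\asymp\mathrm{Bias}+\frac1{T^2}\sum_ih_i^\te\sum_{t=1}^{T-1}\phi_{T-t}(h_i)^2(\E\zeta_t\zeta_t^\top)_{ii}.
\]
Note that $h_i^\te\phi_T(h_i)^2/T\asymp\Xi_i/h_i$. For the upper bound, use $\phi_{T-t}\le\phi_T$. For the lower bound, keep the terms $t\le\lfloor T/2\rfloor$, where $\phi_{T-t}\gtrsim\phi_T$. Then use $M_t\succeq\E\rho_t\,\E\rho_t^\top$ and $\E\rho_t=(I-\alpha H)^t\rho_0$.
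\end{proof}

The matrix $N$ depends on the iterates, which in turn depend on earlier noise. To describe this feedback, let
\[
\cG(A)=\alpha^2\sum_{t\ge0}(I-\alpha H)^tA(I-\alpha H)^t,\qquad\text{so that}\qquad \cG(A)_{ij}=\frac{\alpha A_{ij}}{h_i+h_j-\alpha h_ih_j}.
\]
This map preserves the PSD order, and it is self-adjoint and positive definite. The matrix $\widetilde H=2H-\alpha H^2$ satisfies $H\preceq\widetilde H\preceq2H$ and $\cG(\widetilde H)=\alpha I$. Put $Y=\Sigma_\theta+D_T+\cG(H\Sigma_\theta H)$. Since $\cG(H\Sigma_\theta H)_{jj}\le\alpha h_j\nu_j\le\nu_j$,
\begin{equation}\label{eq:Y}
Y_{jj}\lesssim\nu_j+\omega_j^2\min\{1,1/(\alpha Th_j)\}.
\end{equation}

\begin{lemma}\label{lem:energy}
$Z\preceq Y+\cG(N)$ and $\tr(HZ)\le2\tr(HY)+\alpha\tr(\Pin+\Pout)$.
\end{lemma}
\begin{proof}
Unroll $M_t=(I-\alpha H)M_{t-1}(I-\alpha H)+\alpha^2\E\zeta_t\zeta_t^\top$, average over $t<T$, and extend each geometric sum to infinity. This gives the first claim. Pairing it with $\widetilde H$ gives
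\[
\ip{\widetilde H}Z\le\ip{\widetilde H}Y+\alpha\tr(\Pin+\Pout)+\ip{\alpha\cK(I)}Z .
\]
The second claim follows because $\widetilde H-\alpha\cK(I)\succeq H$ by~\eqref{eq:step}.
\end{proof}

\subsection{Bounding the Feedback}
We return to $K=1$. For $0\le i\le d$, define $y_i\ge0$ by
\[
y_i^2=\alpha\sum_{l=1}^d\frac{\lambda_l}{w_l}(p_i+p_l)^2 .
\]
The product $y_iy_j$ will bound the noise that passes from $j$ to $i$ through repeated inner-loop fluctuations. The next lemma shows that it is dominated by the direct transfer.

\begin{lemma}\label{lem:y}
In the setting of Theorem~\ref{thm:up}, suppose that (A) holds or that $\alpha(1+\chi)\tau_1\le1$. Then $\alpha\tr(\Pin+\Pout)\lesssim\sigma^2w_0$ and $y_iy_j\lesssim p_i+p_j$. Under (A) or (B), $y_iy_j\lesssim k_{ij}$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:row}
\alpha\sum_{l\ge1}\lambda_l(p_i+p_l)\lesssim w_i\qquad(1\le i\le d).
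\end{equation}
Under (A), this follows from $\alpha\cK(I)_{ii}\le h_i$, Lemma~\ref{lem:ker}(ii) and~\eqref{eq:A}. If $\alpha(1+\chi)\tau_1\le1$, it follows from $p_i+p_l\lesssim w_iw_l$ and $\alpha\tr H\lesssim1$.

By Lemma~\ref{lem:ker}(i), $p_0\le p_1$ and~\eqref{eq:row}, we get $\alpha\tr\Pin\lesssim\sigma^2w_1\lesssim\sigma^2w_0$. Next, $\alpha\cU(I)\preceq H$ and Lemma~\ref{lem:out} give $\alpha\tr H/n_2\lesssim1$. Hence $\alpha\tr\Pout\lesssim\sigma^2w_0$, and the first claim holds.

If $\beta=0$, all $y_i$ vanish. Let $\beta\ne0$ and write $p_l=p_0+p'_l$, where $p'_l=\beta^2s_l^2/n\le\beta^2\lambda_l^2w_l/n$. We bound the contributions of $(p_l')^2$, $p_0^2$ and $(p_i')^2$ to $y_i^2$ in turn.
\begin{itemize}
\item Since $\alpha h_l\le1$, we have $\alpha\sum_l\frac{\lambda_l}{w_l}(p'_l)^2\le\sum_l\alpha h_l\beta^4\lambda_l^4/n^2\le q$.
\item By~\eqref{eq:row}, $\alpha\tau_1p_0\lesssim w_l$ for every $l$. Hence $\alpha p_0^2\sum_l\lambda_l/w_l\lesssim p_0$.
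\item We have $p_0'=0$. For $i\ge1$ we show that $\alpha p'_i\sum_l\lambda_l/w_l\lesssim1$. If $\lambda_l\le\lambda_1/2$, then $w_l\gtrsim1+\chi\gtrsim w_i$, so these indices contribute $\lesssim\alpha p_i\tau_1/w_i\lesssim1$ by~\eqref{eq:row}. For the other indices, $\alpha p'_i\le\beta^2\lambda_1/n\le2\beta^2\lambda_l/n$ and $w_l\gtrsim\chi$. They contribute $\lesssim\beta^2\tau_2/(n\chi)=1$.
\end{itemize}
Thus $y_i^2\lesssim p_i$, and $y_iy_j\lesssim p_i+p_j$. Under (A), the last claim follows from~\eqref{eq:A}.

Assume (B). If $|s_i+s_j-\gamma|\ge|\gamma|/2$, then $s_i+s_j\le3|s_i+s_j-\gamma|$. In this case $p_i+p_j\lesssim k_{ij}$, and we are done.

Otherwise $\beta>0$ and $\gamma/2<s_i+s_j<3\gamma/2$. Put $\mu=\beta\lambda_1\le1$. Then $\chi=\beta\gamma\le4\mu$ and $\beta s_i\le3\chi/2$, so~\eqref{eq:facts} gives $p_0\le p_i\lesssim\chi\mu/n$. Moreover $\chi\lesssim\mu w_l$ for all $l$: use $w_l\ge\frac14$ if $\mu\le\frac12$, and $\chi\lesssim w_l$ if $\mu>\frac12$. Since $p'_l\le\mu^2w_l/n$, we get $p_i+p_l\lesssim\mu^2w_l/n$. Therefore
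\[
y_i^2\lesssim\alpha\tr(H)\,\mu^4/n^2\lesssim q .
\]
The same bound holds for $y_j^2$, so $y_iy_j\lesssim q\le k_{ij}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}
Let $\bar\eta=\frac1{n_2}\sum_{j\ge0}w_j\eta_j$. By~\eqref{eq:Y}, $\lambda_jY_{jj}\lesssim\eta_j$. Lemmas~\ref{lem:energy} and~\ref{lem:y} then give $\tr(HZ)\lesssim n_2\bar\eta$. By Lemma~\ref{lem:out}, $\Pout+\cU(Z)\preceq C\bar\eta\widetilde H$ for some $C=C(\kappa,b)$. Put $N_0=\Pin+\cV(Y)$. Applying $\cV$ to $Z\preceq Y+\cG(N)$, we obtain
\begin{equation}\label{eq:fix}
N\preceq C\bar\eta\widetilde H+N_0+\cV\cG(N).
\end{equation}

By~\eqref{eq:step}, $\cV\cG(\widetilde H)=\alpha\cV(I)\preceq\widetilde H/2$. The map $\cV\cG$ preserves order and $\widetilde H\succ0$, so its spectral radius on symmetric matrices is at most $\frac12$. It is self-adjoint for the inner product $\ip A{A'}_\cG=\ip A{\cG(A')}$. Its operator norm for this inner product is therefore at most $\frac12$. Iterating~\eqref{eq:fix} gives
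\[
N\preceq2C\bar\eta\widetilde H+N_0+\sum_{t\ge0}(\cV\cG)^{t+1}(N_0).
\]
The $(i,i)$ entry of the last sum is
\[
\sum_{t\ge0}\ip{\cV(e_ie_i^\top)}{(\cV\cG)^t(N_0)}_\cG\le2\|\cV(e_ie_i^\top)\|_\cG\|N_0\|_\cG .
\]
The norm $\|\cdot\|_\cG$ is monotone on PSD matrices because $\cG$ preserves order. The entrywise formula for $\cG$ gives $\|\Lambda_j\|_\cG\le y_j$. Lemma~\ref{lem:ker}(i) gives $\cV(e_ie_i^\top)\lesssim\lambda_i\Lambda_i$ and $N_0\lesssim\sum_{j\ge0}\eta_j\Lambda_j$. Since $h_i\bar\eta=\lambda_i\sum_jk^-_{ij}\eta_j$, we conclude that
\[
N_{ii}\lesssim(N_0)_{ii}+\lambda_i\sum_{j\ge0}(k^-_{ij}+y_iy_j)\eta_j .
\]
Under (A) or (B), Lemmas~\ref{lem:ker}(ii) and~\ref{lem:y} bound the right side by a constant times $\lambda_i\sum_jk_{ij}\eta_j$. If only $\alpha(1+\chi)\tau_1\le1$ is assumed, Lemmas~\ref{lem:ker}(i) and~\ref{lem:y} give the same bound with $k^+$. Substituting into Lemma~\ref{lem:bv} proves both statements. \qed

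\section{Analysis for Lower Bound (Theorem~\ref{thm:low})}
By~\eqref{eq:D}, $\lambda_j(\Sigma_\theta+D_{\lfloor T/2\rfloor})_{jj}\asymp\eta_j$. Under (A) or (B), Lemma~\ref{lem:ker}(ii) therefore gives $\underline N_{ii}\gtrsim\lambda_i\sum_{j\ge0}k_{ij}\eta_j$. In general, discard $\Pin$ and $\cV$, and use Lemma~\ref{lem:out} to get the same bound with $k^-$. Lemma~\ref{lem:bv} completes the proof. \qed

\section{Proofs of the Consequences}
\paragraph{Proof of~\eqref{eq:simple}.}
Here $w_i\asymp1$ and $s_i\asymp\lambda_i$. By~\eqref{eq:A}, $k_{ij}\asymp k^+_{ij}\asymp1/n_2+\beta^2(\lambda_i^2+\lambda_j^2)/n+q$. \qed

\paragraph{Proof of Proposition~\ref{prop:rates}.}
For both spectra $\tau_1,\tau_2,\tau_4\asymp1$. Hence (A) and $\chi\le1$ hold for large $n$, and $h_i\asymp h_i^\te\asymp\lambda_i$. Also $L\lesssim\tr H\lesssim1$ by Appendix~\ref{app:disc}. So~\eqref{eq:simple} applies, with $\Xi_i\asymp\min\{1,T\lambda_i\}^2/T$ and $\mathrm{Bias}\lesssim1/T$.

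Let $\Theta=\sum_{j=1}^d\lambda_j\nu_j$. Then $\Theta\asymp\log^{r-a+1}T$ in case 1 and $\Theta\asymp1$ in case 2. In both cases,
\[
\sum_{j\ge0}\eta_j\asymp\Theta,\qquad \sum_j\lambda_j^2\eta_j\asymp1,\qquad \sum_i\Xi_i\lambda_i^2\lesssim\frac1T,\qquad \sum_i\Xi_i\lambda_i\nu_i\asymp\frac\Theta T .
\]
For the last lower bound, keep $i\le\sqrt T$ in case 1 and $i=1$ in case 2. Hence
\[
R\asymp\frac\Theta T+\Big[\Big(\frac1{n_2}+\frac{\beta^4}{n^2}\Big)\Theta+\frac{\beta^2}n\Big]\sum_i\Xi_i .
\]
The number of indices with $T\lambda_i\ge1$ is $i_*\asymp T/\log^aT$ in case 1 and $i_*\asymp T^{1/a}$ in case 2. In both cases $T\sum_{i>i_*}\lambda_i^2\lesssim i_*/T$, so $\sum_i\Xi_i\asymp i_*/T$. \qed

\paragraph{Proof of Proposition~\ref{prop:sep}.}
Let the second distribution be that of $\sqrt2\,\iota g$, where $g\sim\mathcal N(0,I)$ and $\iota$ is an independent fair $\{0,1\}$ variable. It has covariance $I$ and satisfies both assumptions with $\kappa=3$ and $b=1$. We have $s_i=\gamma=M/(M+1)$ for $i\ge1$, $\chi\le\frac14$, and $q\asymp1/(M^3n)$. For both distributions $h_i\asymp1$ and $L\lesssim d$, so the step size is admissible and the two sets of weights $\Xi_i$ are comparable.

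Gaussian inputs satisfy (B), so $R\asymp\Phi[k]\asymp\sum_i\Xi_i/(M^3n)$. For the second distribution, take $u=e_i$ in~\eqref{eq:pin}. Then $f_1=(|x|^2-d-1)\ip x{e_i}$, and Cauchy--Schwarz gives
\[
\E f_1^2\ge\big(\E f_1\ip x{e_i}\big)^2=\big(2(d+2)-d-1\big)^2\ge d^2 .
\]
Thus $(\Pin)_{ii}\ge\beta^4d^2/n^3\gtrsim1/(M^2n)$. Lemma~\ref{lem:bv} gives $R\gtrsim\sum_i\Xi_i/(M^2n)$. \qed

\section{Proof of Theorem~\ref{thm:multi}}
We use the following consequence of~\cite[Theorem 9]{kl}. For $\kappa$-sub-Gaussian $\Sigma^{-1/2}x$ and $t\ge1$, with probability at least $1-e^{-t}$,
\[
\|\hS\|\lesssim\lambda_1+\tau_1/n+\lambda_1t/n .
\]
For a moderate triple this gives $B\|\hS\|\lesssim1+t/n$. Since $n\ge C_0$, integrating the tail shows that $\E e^{8B\|\hS\|}\lesssim1$.

Let $P_0=(I-\beta\Sigma)^K$, whose eigenvalues lie in $[\frac12,2]$. Let $\epsilon^2=B^2\lambda_1\tau_1/n$, so that $\epsilon^2\le\min\{1/C_0,1/n_2\}$. Telescoping gives
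\[
P-P_0=-\beta\sum_{k=0}^{K-1}(I-\beta\hS)^k(\hS-\Sigma)(I-\beta\Sigma)^{K-1-k}.
\]
For i.i.d.\ centered random vectors, the Marcinkiewicz--Zygmund inequality gives $\|\sum_{k\le n}Y_k\|_{L^8}\lesssim\sqrt n\|Y_1\|_{L^8}$, with a dimension-free constant. Hence $\|(\hS-\Sigma)v\|_{L^8}\lesssim\sqrt{\tau_1/n}\,\|v\|_\Sigma$. Since $\|(I-\beta\hS)^k\|\le e^{B\|\hS\|}$, H\"older's inequality yields
\[
\|\Sigma^{1/2}(P-P_0)u\|_{L^4}\lesssim\epsilon\|u\|_\Sigma .
\]
So $r_u=\Sigma^{1/2}Pu$ is within $O(\epsilon)\|u\|_\Sigma$, in $L^4$, of a deterministic vector of length $\asymp\|u\|_\Sigma$. For large $C_0$ it follows that
\[
H\asymp\Sigma,\qquad \E|r_u|^2|r_v|^2\asymp\|u\|_H^2\|v\|_H^2,\qquad \Var\ip{r_u}{r_v}\lesssim\epsilon^2\|u\|_H^2\|v\|_H^2 .
\]
With~\eqref{eq:W} and $\epsilon^2\le1/n_2$, this gives $\cK(A)\asymp\tr(HA)H/n_2$ for $A\succeq0$. The same argument at test time gives $H^\te\asymp\Sigma\asymp H$.

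Next, $\tr(\Sigma\Psi)\le\sigma^2\lambda_1B^2e^{2B\|\hS\|}\tr(\hS)/n$, so $\|\tr(\Sigma\Psi)\|_{L^2}\lesssim\sigma^2\epsilon^2$. Both $\Sigma\Psi\Sigma$ and $\E[W\Psi W\mid X]$ are $\lesssim\tr(\Sigma\Psi)\Sigma$. By Cauchy--Schwarz, $\E[\tr(\Sigma\Psi)Q]\lesssim\sigma^2\epsilon^2H$. Therefore $\Pin+\Pout\asymp\sigma^2H/n_2$.

Apply Lemma~\ref{lem:bv} with $h_i^\te=h_i$. The lower bound follows from~\eqref{eq:D}. For the upper bound, \eqref{eq:step} gives $\alpha\tr H/n_2\lesssim1$, so Lemma~\ref{lem:energy} gives $\tr(HZ)\lesssim\tr(HY)+\sigma^2$. Thus $N\lesssim(\sigma^2+\tr(HY))H/n_2$, and~\eqref{eq:Y} finishes the proof. \qed

\section{Discussions on Assumptions}\label{app:disc}
\paragraph{Higher-order moments.}
Assumption 3 of~\cite{hlh} asks that $\E(u^\top Qu)^2\le C(\beta,\Sigma)\|u\|_H^4$. This is~\eqref{eq:prod} with $u=v$, so it holds with a constant depending only on $\kappa$ and $b$.

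\paragraph{The step size.}
Since $\E G^2=H^2+\cK(I)$, Lemmas~\ref{lem:out} and~\ref{lem:ker}(i) give
\[
L\lesssim\max_{i\ge1}\Big(h_i+\frac1{w_i}\sum_{j\ge1}k^+_{ij}\lambda_j\Big)\lesssim\tr H .
\]
Suppose $n_1\ge n_2$ and $|\beta|\lambda_1\le\frac12$. Then $w_i\asymp w_0$ and $p_i\lesssim w_0^2/n_2$, so $L\lesssim\max_ih_i+\tr H/n_2$.

In this case the step size range is optimal up to a constant. Consider the self-adjoint map $A\mapsto\E[(I-\alpha G)A(I-\alpha G)]$, which propagates second moments. Its Rayleigh quotient at $e_ie_i^\top$ exceeds $1$ if $\alpha h_i>2$. Its Rayleigh quotient at $I$ exceeds $1$ if $\alpha\E\tr G^2>2\tr H$, and $\E\tr G^2\ge\tr\cU(I)\gtrsim(\tr H)^2/n_2$. So the map is unstable once $\alpha$ exceeds a constant multiple of $1/L$.

\paragraph{Relation to the earlier upper bound.}
In~\cite{hlh} the step size satisfies $\alpha<1/(c\tau_1)$, where $c=c(\beta,\Sigma)\ge1+\chi$, and the fourth moment bound there states that $L\le c\tau_1$. Both of our step size conditions follow. By~\eqref{eq:facts}, we have $h_i\nu_i\lesssim c\tr(\Sigma\Sigma_\theta)$, $k^+_{ij}/w_i\lesssim c$ for $j\ge1$, and $k^+_{i0}/w_i\lesssim1/n_2+\chi$. Hence $\Phi[k^+]$ is at most a constant times the upper bound in~\cite[Theorem 1]{hlh}.

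\end{document}
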